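\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\ZC}{\mathcal{Z}}
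\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ld}{\Lambda_{\mathrm d}}
\newcommand{\Lq}{\Lambda_{\mathrm q}}

\begin{document}

\title{Control sets with nonempty interior for singular linear control systems on simply connected nilpotent groups of step at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which linear control systems on a simply connected nilpotent Lie group of step at most three have a control set with nonempty interior. We assume the Lie algebra rank condition and a compact convex control range with the origin in its interior. The dimension, the derivation and the number of inputs are arbitrary. A comparison of two explicit forms, rational in the frequencies, decides whether such a set exists for every control range, for none, or exactly when the range is dilated beyond a critical size. The last alternative is impossible in step two and occurs on the Engel group.
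\end{abstract}

\section{Introduction}

Consider a linear system on a Euclidean space, with controls in a compact convex neighborhood of the origin. The Kalman rank condition guarantees exactly one control set with nonempty interior, that is, one maximal region of approximate controllability that contains an open set \cite{CK}. On a nonabelian group the brackets add nonlinear terms. These may push the state in one direction whatever the control does, so a rank condition no longer settles the matter.

Linear control systems (LCSs) on matrix groups go back to Markus \cite{Ma}, and on general Lie groups to Ayala and Tirao \cite{AT}. By a theorem of Jouan \cite{Jo}, such systems on groups and homogeneous spaces model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

On nilpotent groups, the shape of a control set with nonempty interior is well understood once one is known to exist. Ayala, Da Silva and Zsigmond \cite{ADZ} proved uniqueness when the reachable set of the identity is open. Da Silva \cite{DS26} recently removed this hypothesis and singled out existence as a remaining problem. Da Silva and Rojas \cite{DSR} showed that the Lie algebra rank condition (LARC) gives existence when the derivation $\DC$ of the drift is invertible, and that it need not when $\DC$ is singular. Dath and Jouan \cite{DJ} gave necessary conditions and sufficient conditions for controllability on generalized Heisenberg groups. The work closest to ours is that of Da Silva, Duman and Rojas \cite{DDR}, who settled the singular one-input systems on the three-dimensional Heisenberg group. Their answer depends on a trace, a determinant and the ad-rank condition, and never on the control range.

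In this paper, we solve the existence problem under the LARC on all simply connected nilpotent groups of step at most three, with any number of inputs. The proof also applies in higher step, provided the image of $\DC$ contains the fourth term $\fg^4$ of the lower central series. To each covector $\lambda\neq0$ that annihilates the image of $\DC$ and the control vectors, we attach a Hermitian form $\Pi_\lambda(\omega)$ and a trilinear form $\Gamma_\lambda(\omega_1,\omega_2,\omega_3)$, both built from the resolvent of $\DC$. We call $\lambda$ \emph{dominated} if $\Pi_\lambda\geq0$ and $\Gamma_\lambda$ satisfies a pointwise bound, which for one input reads
$$|\Gamma_\lambda(\omega_1,\omega_2,\omega_3)|^2\leq K\sum_{j<k}\Pi_\lambda(\omega_j)\Pi_\lambda(\omega_k)\qquad\text{whenever }\omega_1+\omega_2+\omega_3=0.$$
If no covector is dominated, there is a unique control set with nonempty interior for every control range (Theorem \ref{always}). If some dominated covector vanishes on $\fg^3$, there is none for any control range (Theorem \ref{never}). In the remaining case, each control range $\Omega$ has a critical factor $0<\rho_c<\infty$, and the set exists for the range $\rho\Omega$ exactly when $\rho>\rho_c$ (Theorem \ref{threshold}). This contains the existence theorem of \cite{DSR} for invertible $\DC$ and the existence criteria of \cite{DDR}. We do not classify the control sets with empty interior; Remark \ref{continuum} gives a condition for a continuum of them.

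Testing a quadratic functional one frequency at a time is classical in linear-quadratic and periodic control \cite{Wi,BFG}. The competition between quadratic and cubic terms is familiar from small-time controllability, where it appears in an example of Jakubczyk (see \cite{Su}). There, Beauchard and Marbach \cite{BM} introduced the use of Gagliardo--Nirenberg inequalities to absorb cubic terms, and we borrow that idea. The main new step is that the pointwise bound above is necessary and sufficient for such an absorption, uniformly over all time horizons.

\section{Preliminaries}

This section collects the standard results used later.

\subsection{Control-affine systems and control sets}

A \emph{control range} is a compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. A control is \emph{admissible} if it is measurable with values in $\Omega$. For a system
$$\dot x=f_0(x)+\sum_{j=1}^mu_jf_j(x)$$
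on a manifold $M$, we denote the solutions by $\phi(t,x,u)$. We write $\OC_T^\pm(x)$ for the set of points $\phi(\pm T,x,u)$ with $u$ admissible, and $\OC^\pm(x)=\bigcup_{T\geq0}\OC_T^\pm(x)$. The system satisfies the LARC if the Lie algebra generated by $f_0,\dots,f_m$ spans every tangent space. It is \emph{controllable} if $\OC^+(x)=M$ for all $x$.

\begin{definition}
A control set is a nonempty set $\CC\subset M$, maximal among the sets such that, for every $x\in\CC$, some admissible trajectory from $x$ stays in $\CC$ for all positive times and $\CC\subset\overline{\OC^+(x)}$.
\end{definition}

Distinct control sets are disjoint, and every equilibrium lies in one. For these facts and the next proposition, see \cite{CK}.

\begin{proposition}\label{basic}
Under the LARC, the following hold.
\begin{itemize}
\item[(1)] For $T>0$, the set $\bigcup_{0\leq t\leq T}\OC_t^+(x)$ has nonempty interior.
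\item[(2)] A point $x$ is interior to a control set if and only if $x\in\inner\OC^+(x)$. That control set is then $\overline{\OC^+(x)}\cap\OC^-(x)$, and each of its interior points can be steered to any other.
\end{itemize}
\end{proposition}

Under the LARC, piecewise constant controls give the same closures and interiors of orbits. Hence they give the same control sets with nonempty interior.

\subsection{Two analytic tools}

We write $a\lesssim b$ if $a\leq Kb$ with a constant $K$ independent of the functions or points being varied. We use the following case of the Gagliardo--Nirenberg inequality \cite{Ni}. For integers $0<j<n$, exponents $p_0,p_1\in[1,\infty]$ and Schwartz functions $g$ on $\R$,
\begin{equation}\label{GN}
\|g^{(j)}\|_p\lesssim\|g\|_{p_0}^{1-j/n}\|g^{(n)}\|_{p_1}^{j/n},\qquad\frac1p=\frac{1-j/n}{p_0}+\frac{j/n}{p_1}.
\end{equation}
We also use Rellich's theorem \cite[Section II.6]{Ka}: a Hermitian matrix depending analytically on one real parameter has, locally, analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

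\section{Linear control systems and nilpotent groups}

This section reduces the existence problem to the sign of an integral along trajectories of a Euclidean linear system.

Throughout, $G$ is a connected, simply connected nilpotent Lie group with Lie algebra $\fg$. We put $\fg^1=\fg$, $\fg^{k+1}=[\fg,\fg^k]$ and $G_k=\exp\fg^k$. A derivation $\DC$ of $\fg$ defines a flow of automorphisms $\varphi_t(\exp Y)=\exp(\rme^{t\DC}Y)$, with generator $\mathcal X$. An LCS on $G$ is a system
$$\Sigma_G:\qquad\dot g=\mathcal X(g)+\sum_{j=1}^mu_jZ_j(g),$$
where the $Z_j\in\fg$ are left-invariant vector fields. It is \emph{singular} if $\DC$ is not invertible. We write $Bu=\sum_ju_jZ_j$. The solutions satisfy
\begin{equation}\label{translate}
\phi(t,hg,u)=\varphi_t(h)\phi(t,g,u).
\end{equation}

The system projects to $V=\fg/\fg^2\simeq G/G_2$ as
$$\Sigma_V:\qquad\dot v=Av+B_0u,$$
where $A$ and $B_0$ are induced by $\DC$ and $B$. The LARC says that $\fg$ is the smallest $\DC$-invariant subalgebra containing the $Z_j$ \cite{AT}. A subalgebra of $\fg$ that maps onto $V$ equals $\fg$, so the LARC is equivalent to the Kalman condition for $(A,B_0)$. \emph{We assume it from now on.}

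Since $e$ is an equilibrium, $\OC_T^+(e)$ increases with $T$. By Proposition \ref{basic}, the set $\OC_T^+(g)=\varphi_T(g)\OC_T^+(e)$ therefore has nonempty interior for every $T>0$.

Let $G^0$, $G^{+,0}$ and $G^{-,0}$ be the connected subgroups whose Lie algebras are the sums of the generalized eigenspaces of $\DC$ for eigenvalues with zero, nonnegative and nonpositive real part. Then $G=G^{-,0}G^{+,0}$ \cite[Proposition 2.9]{DS16}. The next result is known \cite{ADZ,DS26}; we include a short proof.

\begin{proposition}\label{unique}
The system $\Sigma_G$ has at most one control set $\CC$ with nonempty interior. If it exists, then $G^0\CC=\CC$.
\end{proposition}

\begin{proof}
Let $\psi$ be an automorphism of a simply connected nilpotent group $H$, with no eigenvalue of modulus less than one. We claim that, for any neighborhood $U$ of $e$, the increasing sets $U_n=\psi^{n-1}(U)\cdots\psi(U)U$ exhaust $H$. Take a minimal nonzero $\psi$-invariant subspace $N$ of the center. In a suitable Euclidean norm, $\psi|_N$ is a similarity of ratio at least one. Choose a neighborhood $U'$ of $e$ and a ball $U''\subset N$ about the origin with $U'U''\subset U$. Then $U_n\supset U'_n\cdot(nU'')$. By induction on the dimension, applied to $H/N$, every element of $H$ lies in some $U'_kN$. It then lies in $U_n$ for large $n$, proving the claim.

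Let $p\in\inner\CC$. For small $t>0$, the set $\OC_t^+(p)$ lies in $\inner\CC$, so one of its interior points can be steered to $p$. Hence $Up\subset\OC_T^+(p)$ for some $T>0$ and some neighborhood $U$ of $e$ in $G$. With $\psi=\varphi_T$, formula \eqref{translate} gives $U_np\subset\OC_{nT}^+(p)$. The claim, and the same argument in reversed time, give
$$G^{+,0}p\subset\OC^+(p)\qquad\text{and}\qquad G^{-,0}p\subset\OC^-(p).$$
If $p'$ is interior to a control set, write $p'p^{-1}=k_-^{-1}k_+$ with $k_\pm\in G^{\pm,0}$. Then $k_+p=k_-p'$ lies in $\OC^+(p)\cap\OC^-(p')$. Thus $p$ can be steered to $p'$, and by symmetry $p'$ to $p$. This proves uniqueness. Finally, $G^0p\subset\OC^+(p)\cap\OC^-(p)$ and \eqref{translate} give $G^0\OC^\pm(p)=\OC^\pm(p)$, so $G^0\CC=\CC$.
\end{proof}

In particular, $\Sigma_V$ has a unique control set $\CC_V$ with nonempty interior, and $0\in\inner\CC_V$ by the Kalman condition.

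\subsection{Loops and obstructions}

In the rest of the paper we also assume that
\begin{equation}\label{H}
\fg^4\subset\DC\fg.\tag{H}
\end{equation}
This holds for every derivation when $G$ has step at most three. In any step, it holds when $\DC$ is injective on $\fg^4$.

Fix a linear section $\sigma:V\to\fg$ and write $g=\exp(z)\exp(X)$, with $z\in\fg^2$ and $X=\sigma v$. Put
\begin{equation}\label{q}
\begin{aligned}
r(v,u)&=\DC X+Bu-\sigma(Av+B_0u)\in\fg^2,\\
q(v,u)&=r+\tfrac12[X,Bu+r]+\tfrac13[X,[X,Bu]].
\end{aligned}
\end{equation}
Along any trajectory we have
\begin{equation}\label{cascade}
\dot z\equiv\DC z+q(v,u)\pmod{\fg^4}.
\end{equation}
To see this, work modulo $\fg^4$, so that $\fg^2$ is abelian, and let $E=\sum_{k\geq0}(\ad X)^k/(k+1)!$. Right translation of the equation of $\Sigma_G$ to the identity gives
$$\dot z+\Ad_{\exp z}E\dot X=\DC z+\Ad_{\exp z}\bigl(E\DC X+\rme^{\ad X}Bu\bigr).$$
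Since $\DC X-\dot X=r-Bu$, we get $\dot z-\DC z=\Ad_{\exp z}\bigl(Er+(\rme^{\ad X}-E)Bu\bigr)$. The vector in parentheses is $q$, and $\Ad_{\exp z}$ fixes it because it lies in $\fg^2$.

Let $W=\fg^2/(\DC\fg^2+\fg^4)$, and let $\chi(g)\in W$ be the class of $z$. Then $\chi(ng)=\chi(n)+\chi(g)$ for $n\in G_2$. By \eqref{cascade}, the increment of $\chi$ along a trajectory is the class of $\int q\,dt$.

\begin{definition}
A loop is a bounded, measurable, compactly supported function $u:\R\to\R^m$ for which $\Sigma_V$ has a compactly supported solution $v$. For $\lambda\in W^*$, put
$$J_\lambda(u)=\int_\R\lambda q(v,u)\,dt.$$
A nonzero $\lambda\in W^*$ is an obstruction for $\Omega$ if $J_\lambda(u)\geq0$ for every loop with values in $\Omega$.
\end{definition}

\begin{lemma}\label{loops}
The following hold.
\begin{itemize}
\item[(1)] There are $T>0$ and $n_0\in G_2\cap\inner\OC_T^+(e)$. The classes of $\int q\,dt$ over admissible loops form a semigroup $S\subset W$ with nonempty interior.
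\item[(2)] If $\lambda$ is an obstruction, then $\int\lambda q\,dt\geq0$ along every admissible closed trajectory of $\Sigma_V$ that meets $\inner\CC_V$. This includes every closed trajectory whose control stays in a compact subset of $\inner\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For small $t>0$, the set $\OC_t^+(e)$ projects into $\inner\CC_V$. Take one of its interior points and steer its projection to $0$. This gives $n_0$. The set $S$ is a semigroup by concatenation. It equals $\chi(G_2\cap\OC^+(e))$, so $\chi(n_0)\in\inner S$.

(2) Go from $0$ to a point of the closed trajectory in $\inner\CC_V$, run through the trajectory $k$ times, and return to $0$. If its integral were negative, this loop would have $J_\lambda<0$ for large $k$. If the control of a closed trajectory stays in a compact subset of $\inner\Omega$, the Kalman condition gives $v(0)\in\inner\OC^+(v(0))$, so $v(0)\in\inner\CC_V$.
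\end{proof}

The next proof uses the map $g\mapsto\varphi_T(g)^{-1}g$, an idea taken from \cite{DSR}. For invertible $\DC$ and generic $T$, this map is onto. Here we have to steer into its image.

\begin{proposition}\label{criterion}
Under the LARC and \eqref{H}, the system $\Sigma_G$ has a control set with nonempty interior if and only if there is no obstruction for $\Omega$.
\end{proposition}

\begin{proof}
Suppose that $p\in\inner\OC^+(p)$, and let $\lambda\in W^*$ be nonzero. The projection of $p$ is interior to its own positive orbit, so it lies in $\inner\CC_V$. Choose $n\in G_2$ near $e$ with $\lambda\chi(n)<0$. A trajectory from $p$ to $np$ projects to a closed trajectory with $\int\lambda q\,dt<0$. By Lemma \ref{loops}, $\lambda$ is not an obstruction.

Conversely, suppose that there is no obstruction. Then finitely many elements of $S$ positively span $W$. Rounding the coefficients shows that every point of $W$ is within a fixed distance of $S$. A semigroup with nonempty interior contains arbitrarily large balls, so $S\supset S+S=W$.

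Start at the point $n_0$ of Lemma \ref{loops} and apply an admissible loop of class $-\chi(n_0)$. We obtain
$$n_1\in\exp(\DC\fg^2+\fg^4)\cap\inner\OC_T^+(e)$$
for all large $T$. Choose $T$ so that no nonzero eigenvalue of $T\DC$ lies in $2\pi i\Z$. Then $I-\rme^{T\DC}$ and $\DC$ have the same image on each $\DC$-invariant subspace. Let $\TC=\{\varphi_T(g)^{-1}g:g\in G\}$. We make two observations.
\begin{itemize}
\item[(a)] If $\TC$ contains a normal subgroup $N$, then $\TC N=\TC$. Indeed, for $n\in N$ write $gng^{-1}=\varphi_T(h)^{-1}h$. Then $\varphi_T(g)^{-1}gn=\varphi_T(hg)^{-1}hg$.
\item[(b)] If $Y=(I-\rme^{T\DC})c$ and $[c,Y]\in\fg^k$, then $\exp Y\in\TC G_k$. Indeed, $\varphi_T(\exp c)^{-1}\exp c=\exp(Y-c)\exp c$, and $c$ and $Y$ commute modulo $\fg^k$.
\end{itemize}
By \eqref{H}, each $Y\in\fg^k$ with $k\geq4$ equals $(I-\rme^{T\DC})c$ for some $c\in\fg$, and $[c,Y]\in\fg^{k+1}$. Descending induction with (a) and (b) gives $G_4\subset\TC$. For $Y\in\DC\fg^2$ we can take $c\in\fg^2$, so that $[c,Y]\in\fg^4$. Hence $n_1\in\TC G_4=\TC$. Writing $n_1=\varphi_T(p)^{-1}p$, we conclude that $p=\varphi_T(p)n_1\in\inner\OC_T^+(p)$.
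\end{proof}

\subsection{The quadratic and cubic forms}

Define
$$\Lambda=\{\lambda\in\fg^*:\lambda\DC=0\text{ and }\lambda B=0\}.$$
By \eqref{H}, every $\lambda\in\Lambda$ vanishes on $\fg^4$, so restriction to $\fg^2$ maps $\Lambda$ to $W^*$. This map is injective by the Kalman condition, and we regard $\Lambda$ as a subspace of $W^*$. For $\lambda\in\Lambda$ we have $\lambda r=-\frac d{dt}\lambda X$. Thus $J_\lambda=Q_\lambda+C_\lambda$, where
$$Q_\lambda(u)=\frac12\int\lambda[X,Bu+r]\,dt\qquad\text{and}\qquad C_\lambda(u)=\frac13\int\lambda[X,[X,Bu]]\,dt$$
are homogeneous of degrees two and three on the vector space of loops.

\begin{lemma}\label{forms}
The following hold.
\begin{itemize}
\item[(1)] Every obstruction lies in $\Lambda$.
\item[(2)] If $\lambda\in\Lambda$ and $y$ is a solution of $\dot y=\DC y+Bu$ in $\fg$ that projects to $v$, then
\begin{align*}
\lambda[X,Bu+r]&=\lambda[y,Bu]+\tfrac d{dt}\lambda[y,y-X],\\
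\lambda[X,[X,Bu]]&=\lambda[y,[y,Bu]].
\end{align*}
\item[(3)] For $\lambda\in\Lambda$, the functional $C_\lambda$ vanishes on all loops if and only if $\lambda(\fg^3)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $\lambda$ be an obstruction and $u$ a loop. The loops $\pm\varepsilon u$ are admissible for small $\varepsilon$, so the linear part $\int\lambda r\,dt$ of $J_\lambda$ vanishes. Therefore the integral of $\lambda r$ along a trajectory from $0$ to $v$, with any bounded control, depends only on $v$. By the Kalman condition it defines a linear form $\ell$ on $V$. Differentiation gives $\lambda r(v,u)=\ell(Av+B_0u)$. Extend $\lambda$ to $\fg$ by $\lambda\sigma=-\ell$. Then \eqref{q} gives $\lambda(\DC\sigma v+Bu)=0$ for all $v$ and $u$. Since also $\lambda(\DC\fg^2)=0$, we get $\lambda\in\Lambda$.

(2) The curve $w=y-X$ lies in $\fg^2$ and satisfies $\dot w=\DC w+r$. Since $\lambda\DC[y,w]=0$, we have $\frac d{dt}\lambda[y,w]=\lambda[Bu,w]+\lambda[y,r]$. Both identities follow by substituting $X=y-w$ and using $\lambda(\fg^4)=0$.

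(3) One implication is clear. Suppose that $\lambda(\fg^3)\neq0$. Consider the graded algebra $V\oplus\fg^2/\fg^3\oplus\fg^3/\fg^4$, with the induced derivation and the input map $B_0$. The resulting LCS has the same projection $\Sigma_V$, so it satisfies the LARC and has the same loops. Let $\lambda'$ equal $\lambda$ on the third summand and zero on the others. With the obvious section we have $r=0$, and so $J_{\lambda'}=C_\lambda$. By Lemma \ref{loops}(1) for the graded system, $J_{\lambda'}$ is not identically zero.
\end{proof}

We now pass to frequencies. Extend brackets and covectors complex-linearly. Let $\ZC$ be the finite set of $\omega\in\R$ such that $i\omega$ is an eigenvalue of $\DC$, and put $R(\omega)=(i\omega-\DC)^{-1}B$. For $\lambda\in\Lambda$, frequencies outside $\ZC$ and vectors $a,a_j\in\mathbb C^m$, define
\begin{align*}
\Pi_\lambda(\omega)(a)&=\lambda\bigl[\overline{R(\omega)a},Ba\bigr],\\
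\Gamma_\lambda(\omega_1,\omega_2,\omega_3)(a_1,a_2,a_3)&=\sum_{(j,k,l)}\lambda\bigl[R(\omega_j)a_j,[R(\omega_k)a_k,Ba_l]\bigr],
\end{align*}
where the sum is over the six permutations of $(1,2,3)$. With $y=R(\omega)a$, the first expression is $i\omega\lambda[\bar y,y]-\lambda[\bar y,\DC y]$. It is real because $\lambda\DC=0$, so $\Pi_\lambda(\omega)$ is a Hermitian form. We write $\Pi_\lambda\geq0$ if it is positive semidefinite for all $\omega\notin\ZC$, and in that case put $|a|_\omega=\Pi_\lambda(\omega)(a)^{1/2}$.

\begin{definition}\label{dominated}
A nonzero $\lambda\in\Lambda$ is dominated if $\Pi_\lambda\geq0$ and there is $K$ such that
\begin{equation}\label{dom}
|\Gamma_\lambda(\omega_1,\omega_2,\omega_3)(a_1,a_2,a_3)|\leq K\sum_{(j,k,l)}|a_j|\,|a_k|_{\omega_k}|a_l|_{\omega_l}
\end{equation}
for all $a_j\in\mathbb C^m$ and all $\omega_j\in\R\setminus\ZC$ with $\omega_1+\omega_2+\omega_3=0$. We denote the set of dominated covectors by $\Ld$, and put
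$$\Lq=\{\lambda\in\Lambda\setminus\{0\}:\Pi_\lambda\geq0\text{ and }\lambda(\fg^3)=0\}\subset\Ld.$$
\end{definition}

These sets do not depend on $\Omega$. They are semialgebraic, so for algebraic data their emptiness can be decided by quantifier elimination.

\section{A trilinear estimate}

This section turns the pointwise bound \eqref{dom} into an integral inequality. We use $\hat f(\omega)=\int\rme^{-i\omega t}f(t)\,dt$, and fix an even smooth function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Regard $\overline\R=\R\cup\{\infty\}$ as a circle. Near $\omega^0\in\overline\R$ we use the coordinate $\eta=\omega-\omega^0$ if $\omega^0$ is finite, and $\eta=1/\omega$ otherwise. Let $L$ be the Fourier multiplier with symbol $\eta$. There is an absolute constant $c$ such that, if $\hat f\in C_c^\infty(\R)$ is supported in $\{|\eta|<\delta\}$, then
\begin{equation}\label{Bern}
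\|Lf\|_p\leq c\delta\|f\|_p,\qquad1\leq p\leq\infty.
\end{equation}
Indeed, on that set $\eta/\delta$ agrees with a translate of a dilate of $\omega\psi(\omega)$ or of $(1-\psi(2\omega))/\omega$. Both functions belong to $H^1(\R)$, so they are Fourier transforms of integrable functions.

\begin{lemma}\label{interp}
Let $k,d\in\Z$ and $\theta\in[0,1]$ satisfy $k\geq\theta d$. Let $\hat f\in C_c^\infty(\R)$ be supported in $\{|\eta|<1\}$, and away from $\eta=0$ if $d<0$. Then
$$\|L^kf\|_{2/\theta}\lesssim\|f\|_\infty^{1-\theta}\|L^df\|_2^\theta.$$
\end{lemma}

\begin{proof}
By \eqref{Bern}, the estimate holds for $\theta=0$ when $k\geq0$, and for $\theta=1$ when $k\geq d$. Up to a modulation and a constant, $L$ is differentiation or its inverse. Hence for $\theta=k/d\in(0,1)$ the estimate is \eqref{GN} with $\{p_0,p_1\}=\{2,\infty\}$. For fixed $k$ and $d$, the allowed values of $\theta$ form an interval whose endpoints are of these three types. H\"older's inequality gives the values in between.
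\end{proof}

Let $\PC$ be the closure in $\overline\R^3$ of the plane $\omega_1+\omega_2+\omega_3=0$. Fix a point of $\PC$, with local coordinates $\eta_1,\eta_2,\eta_3$ as above, and fix $d_1,d_2,d_3\in\Z\cup\{\infty\}$. We use the conventions $|\eta_j|^\infty=0$ and $0\cdot\infty=0$. A monomial $\eta_1^{k_1}\eta_2^{k_2}\eta_3^{k_3}$, with $k_j\in\Z$, is \emph{good} if there are $\theta_j\in[0,1]$ such that
$$\theta_1+\theta_2+\theta_3=2\qquad\text{and}\qquad k_j\geq\theta_jd_j\quad(j=1,2,3).$$
These are the symbols that Lemma \ref{interp} and H\"older's inequality can handle.

\begin{lemma}\label{division}
Let $\mu$ be a convergent power series in $\eta_1,\eta_2,\eta_3$ divided by a monomial. Suppose that
\begin{equation}\label{scalar}
|\mu|\lesssim|\eta_1|^{d_1}|\eta_2|^{d_2}+|\eta_1|^{d_1}|\eta_3|^{d_3}+|\eta_2|^{d_2}|\eta_3|^{d_3}
\end{equation}
at the points of $\PC$ where all $\eta_j$ are small and nonzero. Then, at such points, $\mu$ equals a finite sum of good monomials multiplied by convergent power series.
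\end{lemma}

\begin{proof}
We use the following property of Newton polygons.
\begin{itemize}
\item[(N)] Let $F(x,y)$ be a convergent power series divided by a monomial. Suppose that, for small real $x,y\neq0$, $|F|$ is bounded by a constant times a finite sum $\sum_l|x^{\alpha_l}y^{\beta_l}|$. Then every exponent occurring in $F$ is componentwise at least some convex combination of the $(\alpha_l,\beta_l)$.
\end{itemize}
Otherwise, separation gives positive integers $a,b$ and an exponent $(\alpha,\beta)$ of $F$ with $a\alpha+b\beta<\min_l(a\alpha_l+b\beta_l)$. The bound then fails along $(x,y)=(c_1\varepsilon^a,c_2\varepsilon^b)$ for generic real $c_1,c_2$.

Good monomials satisfy \eqref{scalar}, by the arithmetic-geometric mean inequality with weights $1-\theta_j$. If two of the $d_j$ are infinite, then $\mu=0$ on $\PC$, so we assume that at most one is. A point of $\PC$ has zero, two or three infinite coordinates.

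\emph{Case 1: exactly two coordinates are infinite.} Number them $2$ and $3$, with $d_2\leq d_3$. On $\PC$ we have $\eta_3=-\eta_2/(1+\omega_1\eta_2)$. Thus $\eta_1,\eta_2$ are coordinates on $\PC$, the ratio $\eta_3/\eta_2$ is an invertible power series, and
$$|\mu|\lesssim|\eta_1|^{d_1}|\eta_2|^{d_2}+|\eta_2|^{d_2+d_3}.$$
By (N), each monomial $\eta_1^\alpha\eta_2^\beta$ of $\mu|_\PC$ satisfies $\alpha\geq\theta d_1$ and $\beta\geq d_2+(1-\theta)d_3$ for some $\theta\in[0,1]$. It is therefore an invertible series times $\eta_1^\alpha\eta_2^{d_2}\eta_3^{\beta-d_2}$, which is good with weights $(\theta,1,1-\theta)$. The exponents are bounded below, so only finitely many are componentwise minimal. Grouping the terms according to these gives a finite sum.

\emph{Case 2: no coordinate is infinite, or all three are.} Assume $d_1\leq d_2\leq d_3$, and put $\nu=\mu\,\eta_1^{-d_1}\eta_2^{-d_2}$. Then
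\begin{equation}\label{nu}
|\nu|\lesssim1+|\eta_3|^{d_3}|\eta_1|^{-d_1}+|\eta_3|^{d_3}|\eta_2|^{-d_2}.
\end{equation}
Pull $\nu$ back to the plane $\xi_1+\xi_2+\xi_3=0$ by
$$(\eta_1,\eta_2,\eta_3)=(\xi_1,\xi_2,\xi_3)\qquad\text{or}\qquad(\eta_1,\eta_2,\eta_3)=(\xi_2\xi_3,\xi_3\xi_1,\xi_1\xi_2),$$
in the finite and the infinite situation respectively. Every point of $\PC$ under consideration comes from a small real or purely imaginary $\xi$. The pullback is meromorphic, with poles only along the three lines $\xi_j=0$. We remove these poles one order at a time.

Suppose that $\nu$ has a pole of order $n\geq1$ along $\xi_j=0$. Call a variable $\eta_k$ \emph{small} if it is divisible by $\xi_j$, and \emph{large} otherwise. Both kinds occur. Let $l\in\{1,2\}$ be the largest index such that $\eta_l$ and $\eta_3$ are of different kinds. Write the large one of these two as $y$ and the small one as $xy$. The remaining variable is $-(1+x)y$ in the finite situation and $-xy/(1+x)$ in the infinite one. So, for small $x$, variables of the same kind are comparable.

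Consider the term of \eqref{nu} that contains the remaining variable. If that variable is of the same kind as $\eta_3$, the term is bounded. Otherwise $l=2$, and the term is at most a constant times the last one. In both cases
$$|\nu|\lesssim1+|\eta_3|^{d_3}|\eta_l|^{-d_l}$$
for small $x,y$. As a Laurent series in $x$, the function $\nu$ has leading term $x^{-n}y^kh(y)$, with $h$ convergent and $h(0)\neq0$. By (N), $d_3$ must be finite. Write $\eta_3^{d_3}\eta_l^{-d_l}=x^\gamma y^{d_3-d_l}$. Again by (N), there is $\theta\in[0,1]$ with
$$-n\geq\theta\gamma\qquad\text{and}\qquad k\geq\theta(d_3-d_l)\geq0.$$
Decreasing $\theta$, we may assume that $-n=\theta\gamma$. As a monomial in $\eta_l$ and $\eta_3$, the product $x^{-n}y^k$ then has exponents at least $-\theta d_l$ and $\theta d_3$. Hence $\eta_1^{d_1}\eta_2^{d_2}x^{-n}y^k$ is good, with $\theta_l=1-\theta$, $\theta_3=\theta$ and the other weight equal to $1$.

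Now $x$ is the quotient of $\xi_j$ by another of the $\xi$'s, $y$ is a polynomial in $\xi$, and $k\geq0$. Thus $x^{-n}y^kh(y)$ has no pole along the other two lines. Subtracting it from $\nu$ preserves \eqref{nu} and lowers the sum of the three pole orders.

After finitely many steps, what remains of $\nu$ is a convergent power series in $\xi$. In the infinite situation it is even, and $\eta_1,\eta_2,\eta_3$ span the quadratic forms on the $\xi$-plane. So in both situations it is a convergent power series in the $\eta_j$. Since $\eta_1^{d_1}\eta_2^{d_2}$ is good, the proof is complete.
\end{proof}

\begin{proposition}\label{trilinear}
Let $\lambda\in\Ld$. For all $u$ with $\hat u\in C_c^\infty(\R\setminus\ZC;\mathbb C^m)$, and with $\omega_3=-\omega_1-\omega_2$,
$$\left|\iint\Gamma_\lambda\bigl(\hat u(\omega_1),\hat u(\omega_2),\hat u(\omega_3)\bigr)\,d\omega_1d\omega_2\right|\lesssim\|u\|_\infty\int|\hat u(\omega)|_\omega^2\,d\omega.$$
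\end{proposition}

\begin{proof}
Put $a=\|u\|_\infty$ and $b^2=\int|\hat u|_\omega^2\,d\omega$. We first reduce the estimate to a local claim. Each point of $\PC$ has a neighborhood $\{|\eta_j|<\delta,\ j=1,2,3\}$ with the following property. If $\hat u_j\in C_c^\infty(\R\setminus\ZC;\mathbb C^m)$ is supported in $\{|\eta_j|<\delta\}$, with $\|u_j\|_\infty\lesssim a$ and $\int|\hat u_j|_\omega^2\,d\omega\leq b^2$, then the integral of $\Gamma_\lambda(\hat u_1,\hat u_2,\hat u_3)$ is $O(ab^2)$.

Given the claim, cover the compact set $\PC$ by finitely many such neighborhoods. Take a finite smooth partition of unity on $\overline\R$, each member constant near $\infty$. Choose it so fine that every product of three supports either misses $\PC$ or lies in one of these neighborhoods. Each member is a bounded Fourier multiplier on $L^\infty$ and does not increase $b$. Splitting $u$ accordingly proves the proposition.

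To prove the claim, apply Rellich's theorem near $\eta_j=0$, after multiplying $\Pi_\lambda$ by a power of $\eta_j$ to remove any pole. We get an analytic orthonormal basis of eigenvectors. Each eigenvalue is meromorphic and nonnegative on both sides of $0$. So it is comparable to $|\eta_j|^{2d}$ for some $d\in\Z\cup\{\infty\}$, and $d<0$ is possible only at a point of $\ZC$.

Expand $\hat u_j$ in this basis. It suffices to treat one term $\hat f_je_j$ for each $j$, where $e_j$ is an eigenvector with exponent $d_j$. The entries of $\overline{e_j}$ are convergent power series in $\eta_j$. Hence, for small $\delta$, \eqref{Bern} gives $\|f_j\|_\infty\lesssim a$. If $d_j$ is finite, Plancherel's theorem gives $\|L_j^{d_j}f_j\|_2\lesssim b$, where $L_j$ has symbol $\eta_j$.

By \eqref{dom}, the function $\mu=\Gamma_\lambda(e_1,e_2,e_3)$ satisfies the hypotheses of Lemma \ref{division}. We may thus assume that $\mu=\eta^k\sum_nh_n\eta^n$, in multi-index notation, with $\eta^k$ good and the series convergent. By H\"older's inequality, \eqref{Bern} and Lemma \ref{interp},
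\begin{align*}
\left|\iint\eta^{k+n}\hat f_1\hat f_2\hat f_3\,d\omega_1d\omega_2\right|
&=4\pi^2\left|\int\prod_jL_j^{k_j+n_j}f_j\,dt\right|\\
&\lesssim(c\delta)^{|n|}\prod_j\|L_j^{k_j}f_j\|_{2/\theta_j}\lesssim(c\delta)^{|n|}ab^2.
\end{align*}
A factor with $d_j=\infty$ has $\theta_j=0$ and $k_j\geq0$, and needs only \eqref{Bern}. For small $\delta$, the series $\sum_n|h_n|(c\delta)^{|n|}$ converges, which proves the claim.
\end{proof}

\section{The control sets of $G$}

We now obtain the classification. Since $\Lq\subset\Ld$, there are three cases, according to which of these sets are empty. All three rest on the next result.

\begin{proposition}\label{identify}
Under the LARC and \eqref{H}, the following hold.
\begin{itemize}
\item[(1)] Every obstruction, for any control range, belongs to $\Ld$.
\item[(2)] If $\lambda\in\Ld$, there is $K>0$ such that all loops satisfy
$$Q_\lambda(u)\geq0\qquad\text{and}\qquad|C_\lambda(u)|\leq K\|u\|_\infty Q_\lambda(u).$$
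In particular, $\lambda$ is an obstruction for every control range contained in the ball of radius $1/K$ about the origin.
\end{itemize}
\end{proposition}

\begin{proof}
(1) An obstruction $\lambda$ lies in $\Lambda$ by Lemma \ref{forms}(1). Take nonzero rational frequencies $\omega_j\notin\ZC$ with sum zero and with $|\omega_j/\omega_k|\notin\{1,2\}$ for $j\neq k$. Such triples are dense in the plane. The functions
$$u(t)=2\operatorname{Re}\sum_ja_j\rme^{i\omega_jt},\qquad y(t)=2\operatorname{Re}\sum_jR(\omega_j)a_j\rme^{i\omega_jt}$$
are periodic and satisfy $\dot y=\DC y+Bu$. By Lemma \ref{forms}(2) and the choice of frequencies, the mean of $\lambda q$ over a period is
$$\sum_j\Pi_\lambda(\omega_j)(a_j)+\frac23\operatorname{Re}\Gamma_\lambda(a_1,a_2,a_3).$$
By Lemma \ref{loops}(2), there is $\delta>0$, depending only on $\Omega$, such that this mean is nonnegative whenever all $|a_j|\leq\delta$. Taking $a_2=a_3=0$ and using continuity gives $\Pi_\lambda\geq0$.

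Now let $|a_j|=\delta$ and $s_j=|a_j|_{\omega_j}$, numbered so that $s_1\leq s_2\leq s_3$. Multiplying $a_3$ by a suitable complex number of modulus $\varepsilon\in(0,1]$ gives
$$\tfrac23\varepsilon|\Gamma_\lambda(a_1,a_2,a_3)|\leq2s_2^2+\varepsilon^2s_3^2.$$
Take $\varepsilon=s_2/s_3$ if $s_2>0$, and let $\varepsilon\to0$ otherwise. We obtain $|\Gamma_\lambda|\leq\frac9{2\delta}|a_1|s_2s_3$. Homogeneity and continuity now give \eqref{dom}.

(2) Let $u$ be a loop with trajectory $v$. Apply to both the Fourier multiplier with the even symbol
$$\psi(\varepsilon\omega)\prod_{s\in\ZC}\bigl(1-\psi((\omega-s)/\varepsilon)\bigr).$$
The resulting pairs $(v_\varepsilon,u_\varepsilon)$ are real solutions of $\Sigma_V$, with $\hat u_\varepsilon\in C_c^\infty(\R\setminus\ZC;\mathbb C^m)$. The multipliers are uniformly bounded on $L^\infty$, and the pairs converge to $(v,u)$ in $L^2$ as $\varepsilon\to0$. Hence they also converge in $L^3$, and the integrals that define $Q_\lambda$ and $C_\lambda$ converge.

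Apply Lemma \ref{forms}(2) with $\hat y=R\hat u_\varepsilon$. It gives
\begin{align*}
Q_\lambda(u_\varepsilon)&=\frac1{4\pi}\int|\hat u_\varepsilon(\omega)|_\omega^2\,d\omega,\\
C_\lambda(u_\varepsilon)&=\frac1{72\pi^2}\iint\Gamma_\lambda\bigl(\hat u_\varepsilon(\omega_1),\hat u_\varepsilon(\omega_2),\hat u_\varepsilon(\omega_3)\bigr)\,d\omega_1d\omega_2.
\end{align*}
The result follows from Proposition \ref{trilinear} by letting $\varepsilon\to0$.
\end{proof}

\subsection{The case $\Ld=\emptyset$}

\begin{theorem}\label{always}
Let $\Sigma_G$ be an LCS on a simply connected nilpotent group, satisfying the LARC and \eqref{H}. It has a control set with nonempty interior for every control range if and only if $\Ld=\emptyset$. In that case:
\begin{itemize}
\item[(1)] this control set is unique, and it is a union of fibers of $G\to G^0\backslash G$;
\item[(2)] the system is controllable if and only if all eigenvalues of $\DC$ have zero real part.
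\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{identify}, $\Ld$ is empty exactly when no control range has an obstruction. Proposition \ref{criterion} gives the equivalence, and Proposition \ref{unique} gives (1).

If all eigenvalues of $\DC$ have zero real part, then $G=G^0$ and the control set is $G$. Conversely, if $\Sigma_G$ is controllable, so is $\Sigma_V$. Since $\Omega$ is bounded, all eigenvalues of $A$ then have zero real part. The eigenvalues of $\DC$ are sums of those of $A$, because each $\fg^k/\fg^{k+1}$ is a quotient of $V^{\otimes k}$. This proves (2).
\end{proof}

If $\DC$ is invertible, then \eqref{H} holds and $\Lambda=\{0\}$, so we recover \cite[Theorem 3.2]{DSR}. The next example shows that the sign of $\Pi_\lambda$ alone does not decide the question in step three.

\begin{example}\label{six}
Let $\fg$ have basis $e_1,\dots,e_6$, with nonzero brackets $[e_1,e_2]=e_3$ and $[e_1,e_3]=[e_5,e_6]=e_4$. Take one input, with
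$$\DC=\operatorname{diag}(-1,2,1,0,3,-3)\qquad\text{and}\qquad Z_1=e_1+e_2+3e_3+e_5+e_6.$$
The LARC holds, and $\Lambda$ is spanned by $\lambda=e_4^*$. Direct computation gives
$$\Pi_\lambda(\omega)=\frac6{1+\omega^2}-\frac6{9+\omega^2}=\frac{48}{(1+\omega^2)(9+\omega^2)}>0$$
and, on the plane $\omega_1+\omega_2+\omega_3=0$,
$$\Gamma_\lambda=\sum_{j\neq k}\frac1{i\omega_j+1}\left(\frac1{i\omega_k+1}-\frac1{i\omega_k-2}\right)=\frac9{\prod_j(1+i\omega_j)}.$$
Along $(\omega,\omega,-2\omega)$ with $\omega\to\infty$, the two sides of \eqref{dom} have orders $\omega^{-3}$ and $\omega^{-4}$. Hence $\Ld=\emptyset$, and a control set with nonempty interior exists however small the control range is. As in Jakubczyk's example, fast oscillations let the cubic term win.
\end{example}

\subsection{The case $\Lq\neq\emptyset$}

Fix a norm on $\Lambda$ and a control range $\Omega$. For $\rho>0$, let $\mathcal K_\rho$ be the set of obstructions for $\rho\Omega$ that have norm one. Thus a unit covector $\lambda\in\Lambda$ lies in $\mathcal K_\rho$ exactly when
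\begin{equation}\label{Krho}
Q_\lambda(u)+\rho\,C_\lambda(u)\geq0\qquad\text{for all loops $u$ with values in }\Omega.
\end{equation}
These sets are compact, and they decrease as $\rho$ increases.

\begin{theorem}\label{never}
Let $\Sigma_G$ be an LCS on a simply connected nilpotent group, satisfying the LARC and \eqref{H}.
\begin{itemize}
\item[(1)] All its control sets have empty interior, for every control range, if and only if $\Lq\neq\emptyset$.
\item[(2)] Suppose that $G$ has step at most two. For any given control range, there is a control set with nonempty interior if and only if no nonzero $\lambda\in\Lambda$ satisfies $\Pi_\lambda\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) If $\lambda\in\Lq$, then $C_\lambda=0$, and $Q_\lambda\geq0$ by Proposition \ref{identify}. So $\lambda$ is an obstruction for every control range, and Proposition \ref{criterion} applies.

Conversely, suppose that no control range gives a control set with nonempty interior. Then all the sets $\mathcal K_\rho$ are nonempty, so they have a common element $\lambda$. It lies in $\Ld$ and satisfies $J_\lambda\geq0$ on all loops. Replacing $u$ by $su$ and letting $s\to\pm\infty$ gives $C_\lambda=0$. By Lemma \ref{forms}(3), $\lambda\in\Lq$.

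(2) Here $\fg^3=0$, so $\Ld=\Lq$. Apply (1) and Theorem \ref{always}.
\end{proof}

\begin{remark}\label{continuum}
Let $\lambda$ be an obstruction, and suppose that $\lambda(c)\neq0$ for some $c\in\fg^2\cap\ker\DC$. Then the equilibria $\exp(sc)$, $s\in\R$, lie in pairwise distinct control sets. Otherwise \eqref{translate} would give $n=\exp(sc)\in\overline{\OC^+(e)}$ with $\lambda\chi(n)<0$. A point of $\OC^+(e)$ near $n$ can be steered into $G_2$ in unit time by a small control, which changes $\chi$ only slightly. This would give an admissible loop with $J_\lambda<0$.
\end{remark}

\begin{example}
Consider the three-dimensional Heisenberg group with one input $Z_1=(\zeta,\alpha)$. The derivation acts on the center by $\tr A$. Under the LARC, an eigencovector of $\DC$ that annihilates $Z_1$ is nonzero on the center, so its eigenvalue is $\tr A$. Hence $\Lambda\neq\{0\}$ exactly when $\tr A=0$ and the ad-rank condition fails, that is, the vectors $\DC^kZ_1$ do not span $\fg$. Normalizing $\lambda$ on the center, we then find
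$$\Pi_\lambda(\omega)=\frac{\det(A\zeta\,|\,\zeta)}{\det A-\omega^2}.$$
This has constant sign exactly when $\det A\leq0$. So a control set with nonempty interior exists unless $\tr A=0$, $\det A\leq0$ and the ad-rank condition fails. This agrees with \cite{DDR}. In the exceptional cases, Remark \ref{continuum} gives a continuum of control sets.

When $\det A=0$, these control sets are lines, although \cite[Theorem 4.1]{DDR} describes them as points. The system is then equivalent to $\dot x=y$, $\dot y=u$, $\dot z=y^2$. On a control set $z$ is constant, which forces $y=0$. On the other hand, holding $y=\pm\varepsilon$ for a time $s/\varepsilon$ moves $x$ by $\pm s$ and $z$ by only $s\varepsilon$. So each line $\{y=0,\ z=\text{const}\}$ is a control set.
\end{example}

\subsection{The case $\Ld\neq\emptyset$ and $\Lq=\emptyset$}

This case does not occur in step two. It is the only one in which existence depends on the control range.

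\begin{theorem}\label{threshold}
Let $\Sigma_G$ be an LCS on a simply connected nilpotent group, satisfying the LARC and \eqref{H}. Suppose that $\Ld\neq\emptyset$ and $\Lq=\emptyset$, and let $\Omega$ be a control range. Then
$$\rho_c=\sup_{\lambda\in\Ld}\ \inf\left\{\frac{Q_\lambda(u)}{|C_\lambda(u)|}:u\text{ a loop with values in }\Omega,\ C_\lambda(u)<0\right\}$$
satisfies $0<\rho_c<\infty$. For the control range $\rho\Omega$, the following hold.
\begin{itemize}
\item[(1)] If $0<\rho\leq\rho_c$, every control set has empty interior.
\item[(2)] If $\rho>\rho_c$, there is a control set with nonempty interior, and conclusions (1) and (2) of Theorem \ref{always} hold.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{identify}, $\mathcal K_\rho\subset\Ld$, and $Q_\lambda\geq0$ for $\lambda\in\Ld$. So \eqref{Krho} shows that $\rho_c=\sup\{\rho:\mathcal K_\rho\neq\emptyset\}$. Since $\Ld\neq\emptyset$, Proposition \ref{identify}(2) gives $\rho_c>0$. If $\rho_c$ were infinite, every control range would have an obstruction, contrary to Theorem \ref{never} and $\Lq=\emptyset$.

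The nonempty compact sets $\mathcal K_\rho$ with $\rho<\rho_c$ have a common element. Letting $\rho\to\rho_c$ in \eqref{Krho} shows that it lies in $\mathcal K_{\rho_c}$. Hence $\rho\Omega$ has an obstruction exactly when $\rho\leq\rho_c$, and Proposition \ref{criterion} gives the existence statements. The proof of conclusions (1) and (2) of Theorem \ref{always} used only the existence of the control set.
\end{proof}

The last example shows that this case occurs in dimension four, and computes the threshold.

\begin{example}
Let $\fg$ be the Engel algebra, spanned by the vectors $e_1,\dots,e_4$ of Example \ref{six}. Take
$$\DC=\operatorname{diag}(-1,2,1,0),\qquad Z_1=e_1+e_2+\beta e_3,\qquad\Omega=[u_*,u^*],$$
with $\beta>0$ and $u_*<0<u^*$. The LARC holds, and $\Lambda$ is spanned by $\lambda=e_4^*$. With $X=v_1e_1+v_2e_2$ we have
$$\dot v_1=-v_1+u,\qquad\dot v_2=2v_2+u,\qquad\lambda q=\beta v_1u+\tfrac13v_1(v_1-v_2)u.$$
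Since $\frac d{dt}(v_1^2v_2)=(2v_1v_2+v_1^2)u$ and $u=\dot v_1+v_1$, every closed trajectory satisfies
$$\int\lambda q\,dt=\int v_1^2\left(\beta+\frac{v_1}2\right)dt.$$
Admissible loops have $v_1\geq u_*$, so $\lambda$ is an obstruction when $u_*\geq-2\beta$. If $u_*<-2\beta$, the equilibrium of a constant control $u\in(u_*,-2\beta)$ gives a negative integral, so $\lambda$ is not an obstruction by Lemma \ref{loops}(2). Small loops show that $-\lambda$ is never one. Therefore the system has a control set with nonempty interior if and only if $u_*<-2\beta$.
\end{example}

\end{document}
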